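\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exploration with Three Networks per Step and One Scalar Index\\
When All Bellman Backups Are Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index sampling aims to replace an ensemble of value networks by a fixed number of networks and one random scalar per episode. Provable model-free exploration with nonlinear networks has instead relied on past data or on a growing collection of networks. We show that neither has to be kept in episodic MDPs with finitely many actions and i.i.d.\ initial states, provided that the network class has finite fat-shattering dimension and closely approximates the backup of every bounded function. We assume no bound on rank, eluder dimension or coverability. In this setting, every ensemble can be distilled into one network per step and one Gaussian index per episode, with nearly the same state distributions. Building on this, we give an agent that carries three networks per step, and no data, from one fit to the next. It finds a single exploratory policy from which a near-optimal policy for any given bounded reward can be learned. With $A$ actions, horizon $H$ and dimension at most $D$ at all scales, exploring to accuracy $\varepsilon$ takes $\widetilde O(A^2D^6H^{10}/\varepsilon^2)$ episodes. The bound stays polynomial if the dimension grows polynomially with the inverse scale. Each fit is a saddle-point problem on fresh data. Its workspace is not counted among the three networks, and we do not bound its running time.
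\end{abstract}

\section{Introduction}

An agent that explores efficiently has to know where it has already been. In tabular reinforcement learning (RL), visit counts hold this information. With neural networks it is usually held by a replay buffer and an ensemble trained on that buffer \cite{boot,prior}. Both are expensive.

Tan, Xiong and Dwaracherla \cite{pin} proposed to distill the ensemble into an indexed value function $Q_z(x,a)=\nu(x,a)+m(x,a)z$. Their Parameterized Indexed Networks (PINs) draw one Gaussian scalar $z$ per episode and act greedily. Their regret bound, however, concerns a tabular algorithm with exact counts, an unlimited buffer and an independent index for every state-action pair. For networks, two questions remain. Can a scalar index reproduce the behavior of an arbitrary ensemble? Can an agent explore efficiently while maintaining only a constant number of networks?

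We answer both questions affirmatively, for finite action sets and i.i.d.\ initial states, when the network class is statistically learnable and approximates all Bellman backups. This is a standard closure condition in RL with general function approximation \cite{wsy}, but we drop the bounded eluder dimension that usually accompanies it. Theorem~\ref{thm:main} gives an agent that passes three networks per step from one fit to the next, so that its current policy is its only record of earlier exploration. Its sample complexity depends on the class only through the fat-shattering dimension, the quantity that governs learning from i.i.d.\ samples \cite{alon}. Theorem~\ref{thm:distill} shows that an indexed value function can reproduce the state distributions of any ensemble. The results cover low-rank MDPs with unknown features, and MDPs of infinite rank whose backups are norm-bounded networks.

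We use the indexed form and the acting rule of PINs, but not their training loss, and our index multiplies a fixed function. Our guarantees concern sample complexity and what is stored between fits. They are not bounds on running time or regret.

\section{Related Work}

In tabular MDPs, a single random seed per episode gives nearly minimax regret \cite{ssr}, and an incrementally trained index of logarithmic dimension gives sublinear regret \cite{hyper}. Both analyses use the empirical model. With known linear features, Zanette and Wainwright \cite{zw} replace the buffer by a list of past policies, which are rerun to produce fresh data. We also regenerate data in this way, but we compress the list into one policy.

With nonlinear classes, elimination and optimistic methods keep the data or constraints of earlier rounds \cite{olive,golf,cover}. Model-free methods for low-rank MDPs keep a policy cover whose size grows with the rank \cite{moffle,vox}. Optimistic policy gradient discards data but accumulates value functions \cite{onpg}. To our knowledge, no earlier model-free guarantee for general nonlinear classes keeps a constant number of networks per step and no data.

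The bounds of \cite{wsy,phe} under the closure condition scale with the eluder dimension, which can be exponential for one ReLU unit \cite{eluder}. We replace it by the fat-shattering dimension, at the price of a polynomial dependence on the number of actions. If closure is exact and the pseudo-dimension is finite, the backups span a finite-dimensional space. Polynomial sample complexity then follows from \cite{olive}, and our contribution is the restriction on storage. We know of no earlier bound under this condition that depends only on a scale-sensitive dimension. Lemma~\ref{lem:novel} can be read as deriving an approximate form of coverability \cite{cover} from learnability.

Several ingredients are borrowed. Exploring with zero reward and differences of value functions is due to Chen et al.\ \cite{rfolive}. Propagating uncertainty by a Bellman equation appears in \cite{ube,pin}, and measuring Bellman residuals with an auxiliary function goes back to \cite{antos}. Our distillation loss is the forward distribution matching of Sun et al.\ \cite{fail}, who assume that the imitated policy belongs to the policy class. Moulin, Neu and Viano \cite{spoil} remove such an assumption for matching an expert's value, using softmax policies over sums of value functions. Our Lemma~\ref{lem:match} is a related boosting argument in the style of \cite{ttv}. What we add is that the sum collapses to one network even in a nonconvex class, that one scalar shared across the episode supplies enough randomness, and that repeated distillation can drive exploration.

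\section{Analysis of Indexed Exploration}

\subsection{Markov Decision Process Setup}

\begin{assumption}\label{ass:mdp}
The MDP has a measurable state space $\X$, actions $\A=\{1,\dots,A\}$ with $A\ge2$, and steps $h=0,\dots,H-1$. Each episode starts at an independent state $x_0\sim\rho$, and $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$ for $h\le H-2$. The agent knows neither $\rho$ nor $P$.
\end{assumption}

A \emph{policy} $\pi$ may be randomized and may depend on the history within the episode. In particular, drawing a member of an ensemble and following it is a policy. We write $\E^\pi$ for expectation under $\pi$, and $P_hV(x,a)=\int V\,dP_h(\cdot\mid x,a)$. The set of \emph{backups}
\[
\B_h=\{P_hV \;:\; V:\X\to[-1,1]\text{ measurable}\}
\]
is convex and symmetric.

The agent is given a class $\F$ of measurable functions $\X\times\A\to[-1,1]$ that contains $0$. It need not be convex. As usual, we assume that suprema over $\F$ are measurable. Points $v_1,\dots,v_N$ are \emph{$\alpha$-shattered} if there are thresholds $t_i$ such that, for every sign vector $s$, some $f\in\F$ has $s_i(f(v_i)-t_i)\ge\alpha$ for all $i$. The largest such $N$ is the \emph{fat-shattering dimension} at scale $\alpha$.

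\begin{assumption}\label{ass:class}
For every $\alpha>0$, the fat-shattering dimension of $\F$ at scale $\alpha$ is at most a known finite number $D(\alpha)\ge1$. For every $h\le H-2$ and $b\in\B_h$, some $f\in\F$ satisfies $\|f-b\|_\infty\le\zeta$.
\end{assumption}

Fix a function $\bar m:\X\times\A\to[-1,1]$ with $|\bar m(x,a)-\bar m(x,a')|\ge1/A$ for $a\ne a'$. For example, take $\bar m(x,a)=a/A$. For $\nu\in\F^H$ and a scale $\delta>0$, define
\begin{equation}\label{eq:index}
Q_{z,h}(x,a)=\nu_h(x,a)+\delta\,\bar m(x,a)\,z .
\end{equation}
The \emph{index policy} of $\nu$ draws one $z\sim\mathcal N(0,1)$ and is greedy for $Q_z$ throughout the episode, breaking ties toward the smallest action. Its expectation is $\E^\nu$. Its \emph{probe at step $h$} follows it before step $h$, takes a uniformly random action at step $h$, and then continues arbitrarily. The probe's expectation is $\E^{\nu,h}$.

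Uncertainty is measured by the disagreement between two members of $\F$:
\[
\U=\{\,|f-f'|/2 \;:\; f,f'\in\F\,\}.
\]
Members of $\U$ take values in $[0,1]$. Approximating both $P_hV$ and $P_h(-V)$ shows that
\begin{equation}\label{eq:U}
P_hV\text{ is uniformly within $\zeta$ of a member of $\U$, for every }V:\X\to[0,1].
\end{equation}
A \emph{network} is a member of $\F$ or of $\U$. A member of $\U$ has twice the size of a member of $\F$.

\begin{definition}
The networks $\nu\in\F^H$ are \emph{$(\kappa,\varepsilon)$-exploratory} if, for every $h$ and every $u\in\U$,
\[
\E^{\nu,h}u(x_h,a_h)\le\kappa
\quad\Longrightarrow\quad
\E^\pi u(x_h,a_h)\le\varepsilon\ \text{ for every policy }\pi .
\]
\end{definition}

Thus a prediction that is accurate on the probes of $\nu$ is accurate under every policy.

\subsection{Algorithm for General Function Classes}

Algorithm~\ref{alg:main} alternates between two fits. The first finds an \emph{uncertainty network} $m$ whose greedy policy goes somewhere new. The second merges that policy into the \emph{coverage network} $\nu$. Neither uses rewards.

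Given $\varepsilon,p\in(0,1)$, let
\[
J(t)=\left\lceil c_1D(t/64)\log^2\!\big(eD(t/64)/t\big)\right\rceil \qquad(0<t\le1),
\]
and set
\begin{equation}\label{eq:par}
\gamma=\frac{\varepsilon}{4H},\quad
K=HJ(\gamma)+1,\quad
\delta=\frac{\gamma}{120HK^2},\quad
\eta=\frac{\delta}{A},\quad
\tau=\frac{\delta^3}{4A^3J(\delta)},\quad
\alpha=\frac{\eta\tau}{32}.
\end{equation}
The batch size $n$ is the smallest positive integer with
\begin{equation}\label{eq:n}
n\ge c_2\,\eta^{-2}\big(D(\alpha/4)\log^2(eAn/\alpha)+\log(KH/p)\big).
\end{equation}
Here $c_1$ and $c_2$ are sufficiently large universal constants.

For $m\in\U^H$, put $V^m_h(x)=\max_am_h(x,a)$ and $V^m_H=0$. Let $\psi(t)$ be $t/\eta$ clipped to $[-1,1]$. The \emph{residual} of $m$ on the current probe is
\begin{equation}\label{eq:R}
R_h(m)=\sup_{u\in\U}\E^{\nu,h}\Big[\psi\big((m_h-u)(x_h,a_h)\big)\,\big(m_h(x_h,a_h)-V^m_{h+1}(x_{h+1})\big)\Big].
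\end{equation}
The first fit makes the initial uncertainty $\E V_0^m(x_0)$ as large as small residuals allow. The only exact solution of $m_h=P_hV^m_{h+1}$ with $V_H^m=0$ is zero. A large initial value must therefore come from errors in places that the probes rarely visit.

The second fit imitates a target policy $\lambda$ against the test functions
\[
\G=\Big\{x\mapsto\max_af(x,a):f\in\F\Big\}\cup
\Big\{x\mapsto\max_a|u(x,a)-u'(x,a)|:u,u'\in\U\Big\}.
\]
For a function $f$ on $\X\times\A$, let $s_f(a\mid x,z)$ be the distribution proportional to $\exp\big((f(x,a)+\delta\bar m(x,a)z)/\tau\big)$. This smoothed greedy rule is used in the loss only. Once $\nu'_0,\dots,\nu'_{h-1}$ are fixed, the \emph{mismatch} of a candidate $f$ at step $h$ is
\begin{equation}\label{eq:M}
M_h(f)=\sup_{g\in\G}\Big|\E^{\nu',h}\big[A\,s_f(a_h\mid x_h,z)\,g(x_{h+1})\big]-\E^\lambda g(x_{h+1})\Big|.
\end{equation}
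A hat means that expectations are replaced by batch averages. Every objective is optimized to within $\eta$.

\begin{algorithm}[ht]
\caption{Exploration by Index Distillation}\label{alg:main}
$\nu\leftarrow0$\;
\For{$k=1,\dots,K$}{
Collect $n$ episodes from the probe of $\nu$ at each step $h$\;
Choose $m\in\U^H$ to maximize $\widehat\E V_0^m(x_0)$ subject to $\widehat R_h(m)\le5\eta$ for all $h$\;
\lIf{$\widehat\E V_0^m(x_0)\le\varepsilon/2$}{\Return $\nu$}
Discard the data, and let $\pi_k$ be greedy for $m$\;
Let $\lambda$ follow $\pi_k$ with probability $1/k$, and the index policy of $\nu$ otherwise\;
$\nu'\leftarrow0$\;
\For{$h=0,\dots,H-2$}{
Collect $n$ episodes from $\lambda$ and $n$ from the probe of $\nu'$ at step $h$\;
Choose $\nu'_h\in\F$ to minimize $\widehat M_h$, and discard the data\;
}
$\nu\leftarrow\nu'$, and discard $m$\;
}
\Return $\nu$\;
\end{algorithm}

The average $\widehat\E V_0^m(x_0)$ is taken over the batch for step $0$. The choice $m=0$ is always feasible.

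\subsection{Sample Complexity Bound}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:mdp} and~\ref{ass:class} hold with $\zeta\le\alpha$. With probability at least $1-p$, Algorithm~\ref{alg:main} returns $(4\eta,\varepsilon)$-exploratory networks. It uses at most $3KHn$ episodes. Between fits it keeps only two counters and the networks $\nu_h,\nu'_h,m_h$, which amount to four members of $\F$ per step. Moreover:
\begin{enumerate}
\item If $D(\cdot)$ is a constant $D$, the number of episodes is $\widetilde O(A^2D^6H^{10}/\varepsilon^2)$, and $1/\alpha$ is polynomial in $D,A,H,1/\varepsilon$.
\item If $D(t)\le Ct^{-q}$ for $t\le1$ and a fixed $q$, the number of episodes and $1/\alpha$ are polynomial in $C,A,H,1/\varepsilon$ and $\log(1/p)$.
\end{enumerate}
Here $\widetilde O$ hides factors polylogarithmic in $D,A,H,1/\varepsilon$ and $1/p$.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It has three parts, which we outline here.

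\subsubsection*{Learnability Limits Novelty}
The following lemma bounds how often a policy can reach something that its predecessors missed.

\begin{lemma}\label{lem:novel}
Fix $h$ and $t\in(0,1]$, and suppose Assumptions~\ref{ass:mdp} and~\ref{ass:class} hold with $\zeta\le t/32$. Let policies $\pi_1,\dots,\pi_k$ and functions $g_1,\dots,g_k:\X\to[0,1]$ satisfy
\begin{equation}\label{eq:novel}
\E^{\pi_j}g_j(x_h)\ge t,\qquad \sum_{i<j}\E^{\pi_i}g_j(x_h)\le t/8\qquad(j=1,\dots,k).
\end{equation}
Then $k\le J(t)$.
\end{lemma}

A long sequence would give exponentially many backups that are separated on a small sample. A learnable class cannot approximate all of them.

\subsubsection*{Distillation}
A boosting argument imitates any target policy by an average of backups. Since $\B_h$ is convex, this average is itself a backup, so one network approximates it. The shared index is correlated with the current state, and it could in principle have no randomness left. A second use of Lemma~\ref{lem:novel} rules this out. The errors add across steps and do not multiply.

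\subsubsection*{Towards the Bound}
After $k$ rounds, the index policy imitates the uniform mixture of $\pi_1,\dots,\pi_k$. The Bellman error of the next uncertainty network is therefore small under all of these policies, although none has been stored. Unless the algorithm stops, that error is large under $\pi_{k+1}$. By Lemma~\ref{lem:novel}, this can happen at most $HJ(\gamma)$ times.

\medskip
The returned networks can then be used for control. Let rewards lie in $[0,1/H]$, with mean $r_h(x,a)$.

\begin{corollary}\label{cor:control}
In the setting of Theorem~\ref{thm:main}, suppose one of the following holds.
\begin{itemize}
\item[(a)] The function $r$ is given to the agent, and is otherwise arbitrary.
\item[(b)] Rewards are only observed, and $r_h+P_hV$ is uniformly within $\zeta$ of a member of $\F$ for all $h$ and all $V:\X\to[0,1-(h+1)/H]$. At the last step, $P_hV$ is read as $0$.
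\end{itemize}
Then $Hn$ further episodes and one further network per step yield a policy within $6H\varepsilon$ of the optimal value, with overall probability at least $1-p$. For constant $D$, an $\varepsilon'$-optimal policy thus takes $\widetilde O(A^2D^6H^{12}/\varepsilon'^2)$ episodes in total.
\end{corollary}

\section{Distilling Ensembles into Indexed Networks}

Algorithm~\ref{alg:main} matches distributions only against $\G$. The architecture itself can match them in total variation.

\begin{theorem}\label{thm:distill}
Let $\delta\in(0,1]$, and suppose Assumptions~\ref{ass:mdp} and~\ref{ass:class} hold with $\zeta\le\delta^4/(4A^3J(\delta))$. For every policy $\lambda$ there is $\nu\in\F^H$ such that, at every step $h$, the laws of $x_h$ under $\lambda$ and under the index policy \eqref{eq:index} are within total variation distance $4h\delta$.
\end{theorem}

The policy $\lambda$ may be an ensemble of any size, and its members need not be related to $\F$. The index policy is deterministic and Markov once $z$ has been drawn.

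\subsection{Network Design}

In PINs, the uncertainty network both directs exploration and scales the index. Our design separates these roles. The network $m$ directs exploration without counts or a noise schedule. The index multiplies the fixed function $\bar m$ and only supplies randomness. The network $\nu$ takes the place of the mean network in the acting rule, but it records where the agent has been. The third network $\nu'$ is the next version of $\nu$.

Our proof uses the fits only through the population guarantees (F1)--(F3) of Appendix~\ref{app:fit}. Any solver with those guarantees may be substituted, including a streaming one. We prove them for empirical optimization, which holds the data of the current fit.

Some allowance for the solver is natural for general classes. Even in supervised learning, a parity on $b$ bits takes $b$ bits to store, but learning it from polynomially many samples takes $\Omega(b^2)$ bits \cite{raz}. There is also cryptographic evidence that natural regression oracles do not suffice for efficient exploration in low-rank MDPs \cite{rf}.

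\section{Examples}

\subsection{Low-Rank MDPs with Unknown Features}

Suppose $P_h(\cdot\mid x,a)=\phi_h(x,a)^\top\mu_h$, where $\phi_h$ is an unknown member of a finite class $\Phi$ of maps into the unit ball of $\R^d$. Suppose also that $\|\int V\,d\mu_h\|\le\sqrt d$ whenever $|V|\le1$. Let $\F$ consist of the functions $\phi^\top w$ clipped to $[-1,1]$, where $\phi\in\Phi$ and $w$ lies in a $\zeta$-net, containing $0$, of the ball of radius $\sqrt d$.

Assumption~\ref{ass:class} then holds with $D=\log_2|\F|=O(\log|\Phi|+d\log(ed/\zeta))$. Since $D$ is logarithmic in $1/\zeta$, an inverse polynomial $\zeta$ satisfies $\zeta\le\alpha$. The agent carries $\widetilde O(H(d+\log|\Phi|))$ bits between fits. This is the size of a constant number of value functions, whatever the rank.

\subsection{Neural Network Classes}

ReLU networks with $W$ weights and $\ell$ layers have pseudo-dimension $O(W\ell\log W)$ \cite{bhlm}. The first case of Theorem~\ref{thm:main} applies when they approximate the backups.

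If the Rademacher complexity of $\F$ is at most $\sqrt{C/N}$ on every sample of size $N$, we may take $D(t)=\max\{1,C/t^2\}$. For ReLU networks with bounded inputs, depth and Frobenius norms, $C$ is independent of the width and the input dimension \cite{grs}. The second case of the theorem then applies.

For a concrete MDP, embed state-action pairs as vectors $v(x,a)$ in a unit ball, and fix unit vectors $w_1,w_2,\dots$. A transition draws $i$ with probability $p_i$. It then draws the next state from a distribution $\mu_i$ with probability $(w_i^\top v(x,a))_+$, and from a distribution $\mu'_i$ otherwise. The rank can be infinite. Yet every backup is a two-layer ReLU network, possibly of infinite width, with bias at most $1$ in magnitude and outer weights of $\ell_1$ norm at most $2$. For this class $C$ is a universal constant, so exploration takes $\mathrm{poly}(A,H,1/\varepsilon,\log(1/p))$ episodes.

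\section{Conclusion}

With finitely many actions, i.i.d.\ initial states and learnable backups, one network per step and one scalar index can stand in for any ensemble. Repeated distillation then gives sample-efficient exploration with three networks per step and no data kept between fits.

We have not optimized the polynomials or the tolerance for approximation error. We leave open whether the same storage allows square-root regret for these classes, and whether simpler optimization problems can replace the saddle-point fits.

\appendix

\section{Accuracy of the Training Steps}\label{app:fit}

We use the following covering bound (\cite{alon}; see \cite[Theorem 12.8]{ab}). There is a universal constant $c_0$ such that, for $\beta\in(0,1]$ and any $N$ points of $\X\times\A$, the restrictions of $\F$ to those points have a $\beta$-cover in $\ell_\infty$ whose size has logarithm at most
\begin{equation}\label{eq:cover}
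c_0\,D(\beta/4)\log^2(eN/\beta).
\end{equation}
By clipping, the cover may be taken inside $[-1,1]^N$.

Write $\langle s_f,b\rangle=\sum_as_f(a\mid x,z)\,b(x,a)$. Its derivative in $f$ along a direction $v$ is the covariance of $b$ and $v$ under $s_f$, divided by $\tau$. Hence
\begin{equation}\label{eq:lip}
|\langle s_f,b\rangle-\langle s_{f'},b\rangle|\le\max_a|f(x,a)-f'(x,a)|/\tau\qquad\text{when }|b|\le1 .
\end{equation}

The algorithm averages four families of losses: the integrand of \eqref{eq:R}, the values $V_0^m(x_0)$, the products $s_f(a_h\mid x_h,z)g(x_{h+1})$, and the tests $g(x_{h+1})$. Corollary~\ref{cor:control} will use a fifth family,
\begin{equation}\label{eq:reg}
\psi\Big(\frac{(f-f')(x_h,a_h)}2\Big)\,\frac{f(x_h,a_h)-y}{2}\qquad(f,f'\in\F),
\end{equation}
where $y\in[0,1]$ is a function of the episode that is fixed before the batch is drawn.

\begin{lemma}\label{lem:uniform}
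Fix one of these families and condition on everything before a batch is drawn. With probability at least $1-p/(4KH)$, every loss in the family has batch average within $\eta$ of its expectation.
\end{lemma}

\begin{proof}
The $n$ episodes, together with their indices, are conditionally i.i.d. Every loss lies in $[-1,1]$. It depends on at most six members of $\F$, through their values at no more than $2A$ points per episode. By \eqref{eq:lip} and $\tau\le\eta\le1$, it is $(4/\tau)$-Lipschitz in these values for the $\ell_\infty$ norm.

Apply \eqref{eq:cover} with $\beta=\alpha$ and $N=2An$. Since $4\alpha/\tau=\eta/8$, the loss vectors have an $(\eta/8)$-cover whose size has logarithm at most $S=6c_0D(\alpha/4)\log^2(2eAn/\alpha)$. Symmetrization and Massart's finite class lemma bound the expected largest deviation by
\[
\eta/4+2\sqrt{2(S+\log2)/n}.
\]
By McDiarmid's inequality, the largest deviation exceeds its mean by more than $\sqrt{2\log(4KH/p)/n}$ with probability at most $p/(4KH)$. For large enough $c_2$, \eqref{eq:n} makes the sum of these bounds at most $\eta$.
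\end{proof}

Each round uses at most $3H$ pairs of a batch and a family, and Corollary~\ref{cor:control} uses $H$ more. With probability at least $1-p$, the conclusion of Lemma~\ref{lem:uniform} holds for all of them. We work on this event. There $|\widehat R_h-R_h|\le\eta$ and $|\widehat M_h-M_h|\le A\eta+\eta\le2\delta$. Allowing for the optimization error $\eta$, every round has the following properties.
\begin{itemize}
\item[(F1)] The chosen $m$ has $R_h(m)\le6\eta$ for every $h$.
\item[(F2)] If the stopping test fails, then $\E V_0^m(x_0)\ge\varepsilon/2-\eta$. If it succeeds, then every $m'\in\U^H$ with $\max_hR_h(m')\le4\eta$ has $\E V_0^{m'}(x_0)\le\varepsilon/2+2\eta$.
\item[(F3)] Each chosen $\nu'_h$ has $M_h(\nu'_h)\le\inf_{f\in\F}M_h(f)+5\delta$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main} and Its Consequences}\label{app:main}

Lemma~\ref{lem:novel} is proved in the last subsection. Lemmas~\ref{lem:tie} and~\ref{lem:match} below hold for every $\delta\in(0,1]$, with $\tau=\delta^3/(4A^3J(\delta))$.

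\subsection{The Shared Index}

\begin{lemma}\label{lem:tie}
Suppose $\zeta\le\delta/32$. Let $(x_h,z)$ be generated by any index policy, and let $f:\X\times\A\to\R$ be measurable. Let $a_f(x,z)$ be the greedy action for $f+\delta\bar mz$. Then, for every $b:\X\times\A\to[-1,1]$,
\[
\big|\E\,b(x_h,a_f(x_h,z))-\E\langle s_f,b\rangle\big|\le4\delta .
\]
\end{lemma}

\begin{proof}
Put $g_z(x)=1-s_f(a_f(x,z)\mid x,z)\in[0,1]$. The left side is at most $2\,\E g_z(x_h)$, so it suffices to show that $\E g_z(x_h)\le2\delta$.

First fix $x$, and write $q_z=f+\delta\bar mz$. We have
\[
g_z(x)\le\sum_{a<a'}\exp\big(-|q_z(x,a)-q_z(x,a')|/\tau\big).
\]
Each difference is affine in $z$, with slope at least $\delta/A$ in magnitude. The Gaussian density is at most $1/2$, so each term has expectation at most $\tau A/\delta$. Therefore
\begin{equation}\label{eq:fixedx}
\E_z\,g_z(x)\le\frac{A^3\tau}{2\delta}=\frac{\delta^2}{8J(\delta)}\qquad\text{for every fixed }x .
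\end{equation}

The state $x_h$ depends on $z$, so \eqref{eq:fixedx} does not apply to it directly. Take a sequence $(\pi_i,g_i)_{i\le k}$ of maximal length satisfying \eqref{eq:novel} with $t=\delta$. By Lemma~\ref{lem:novel} it exists and $k\le J(\delta)$. It does not depend on $z$. By maximality, for every policy $\pi$ and every $g:\X\to[0,1]$,
\begin{equation}\label{eq:dom}
\sum_{i\le k}\E^{\pi_i}g(x_h)\le\delta/8\quad\Longrightarrow\quad\E^\pi g(x_h)<\delta .
\end{equation}
By \eqref{eq:fixedx}, the sum $\sum_i\E^{\pi_i}g_z(x_h)$ has mean at most $\delta^2/8$ over $z$. By Markov's inequality it exceeds $\delta/8$ with probability at most $\delta$. For every other $z$, apply \eqref{eq:dom} to $g_z$ and to the deterministic policy obtained by fixing the index at $z$. Averaging over $z$ gives $\E g_z(x_h)\le2\delta$.
\end{proof}

\subsection{Distillation}

\begin{lemma}\label{lem:match}
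Let $\E_1$ denote a law of $(x,z)$ with $z\sim\mathcal N(0,1)$, and let $\E_2$ denote a law of $(x,a)$. Suppose that
\[
\E_2\max_{a'}b(x,a')-\E_1\max_{a'}b(x,a')\le\Delta\qquad\text{for all }b\in\B_h .
\]
Then some $f^\circ\in\B_h$ satisfies
\[
\big|\E_1\langle s_{f^\circ},b\rangle-\E_2\,b(x,a)\big|\le\Delta+3\delta\qquad\text{for all }b\in\B_h .
\]
\end{lemma}

\begin{proof}
Define
\[
\Psi(f)=\E_1\Big[\tau\log\sum_a\exp\big((f(x,a)+\delta\bar m(x,a)z)/\tau\big)\Big]-\E_2f(x,a).
\]
Since $\E|z|\le1$, we have $\Psi(0)\le\delta+\tau\log A$. For $f\in\B_h$, the hypothesis gives
\begin{equation}\label{eq:lower}
\Psi(f)\ge\E_1\max_af(x,a)-\delta-\E_2\max_af(x,a)\ge-\Delta-\delta .
\end{equation}
Along a direction $b$ with $|b|\le1$, the first derivative of $\Psi$ at $f$ is $\E_1\langle s_f,b\rangle-\E_2b$. The second derivative is an expected variance divided by $\tau$, so it is at most $1/\tau$.

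Suppose the conclusion fails. By symmetry of $\B_h$, at every $f\in\B_h$ some direction $b\in\B_h$ has derivative below $-(\Delta+3\delta)$. Fix $N$. Start at $f_0=0$ and set $f_{i+1}=f_i+b_i/N$ for $i<N$, where $b_i$ is such a direction at $f_i$. Every $f_i$ lies in $\B_h$, because $\B_h$ is convex and contains $0$. Summing Taylor's inequality over the $N$ steps gives
\[
\Psi(f_N)\le\delta+\tau\log A-(\Delta+3\delta)+\frac1{2\tau N}.
\]
With \eqref{eq:lower}, this yields $\delta\le\tau\log A+1/(2\tau N)$. Since $\tau\log A\le\delta/2$, this is false for large $N$.
\end{proof}

We now take the parameters \eqref{eq:par}. The condition $\zeta\le\alpha$ implies
\begin{equation}\label{eq:small}
\zeta\le\tau\delta,\qquad \zeta\le\eta/32\le\delta/32\le\gamma/32,\qquad 2\eta+H\zeta\le\varepsilon/4 .
\end{equation}

\begin{lemma}\label{lem:round}
In each round that reaches the distillation step,
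\[
\Delta_h:=\sup_{g\in\G}\big|\E^{\nu'}g(x_h)-\E^\lambda g(x_h)\big|\le14h\delta\qquad(0\le h<H).
\]
\end{lemma}

\begin{proof}
Both policies start from $\rho$, so $\Delta_0=0$. Fix $h\le H-2$. Let $\E_1$ be the law of $(x_h,z)$ under $\nu'$, which depends only on $\nu'_0,\dots,\nu'_{h-1}$. Let $\E_2$ be the law of $(x_h,a_h)$ under $\lambda$. Since the probe action is uniform,
\[
M_h(f)=\sup_{g\in\G}\big|\E_1\langle s_f,P_hg\rangle-\E_2P_hg\big|,
\]
and each $P_hg$ lies in $\B_h$.

For $b\in\B_h$, the function $\max_ab(\cdot,a)$ is within $\zeta$ of a member of $\G$. Lemma~\ref{lem:match} thus applies with $\Delta=\Delta_h+2\zeta$. Replace the resulting $f^\circ$ by a member of $\F$ within $\zeta$ of it. By \eqref{eq:lip} and \eqref{eq:small},
\[
\inf_{f\in\F}M_h(f)\le\Delta_h+2\zeta+3\delta+\zeta/\tau\le\Delta_h+5\delta .
\]
By (F3), $M_h(\nu'_h)\le\Delta_h+10\delta$. Finally, apply Lemma~\ref{lem:tie} with $f=\nu'_h$ and $b=P_hg$ to pass from the smoothed rule to the greedy action. This gives $\Delta_{h+1}\le\Delta_h+14\delta$.
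\end{proof}

\subsection{Towards the Sample Complexity Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The coverage network represents all earlier policies.}
Let $\nu^k$ be the value of $\nu$ at the start of round $k$. For $g\in\G$ and a step $h$, put
\[
\xi_k=(k-1)\,\E^{\nu^k}g(x_h)-\sum_{j<k}\E^{\pi_j}g(x_h).
\]
Then $\xi_1=0$. The target of round $k$ satisfies $k\E^\lambda=(k-1)\E^{\nu^k}+\E^{\pi_k}$. Lemma~\ref{lem:round} therefore gives $|\xi_{k+1}|\le|\xi_k|+14H\delta k$, and so
\begin{equation}\label{eq:memory}
|\xi_k|\le7H\delta\,k(k-1).
\end{equation}

\emph{The new Bellman error is small under earlier policies.}
Let $m$ be chosen in round $k\le K$. Put $e_h=m_h-P_hV^m_{h+1}$, reading the second term as $0$ for $h=H-1$. By \eqref{eq:U}, choose $u_h\in\U$ within $\zeta$ of that second term. Use $u_h$ in \eqref{eq:R} and condition on $(x_h,a_h)$. Since $\psi(t)t\ge|t|-\eta/4$,
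\[
R_h(m)\ge\E^{\nu^k,h}\big[\psi(m_h-u_h)\,e_h\big]\ge\E^{\nu^k,h}|m_h-u_h|-\eta/4-\zeta .
\]
By (F1), $\E^{\nu^k,h}|m_h-u_h|\le8\eta$. Define
\[
g_{k,h}(x)=\max_a|m_h(x,a)-u_h(x,a)|.
\]
This function lies in $\G$ and takes values in $[0,1]$. Bounding the maximum by the sum over actions gives $\E^{\nu^k}g_{k,h}(x_h)\le8A\eta=8\delta$. By \eqref{eq:memory},
\begin{equation}\label{eq:old}
\sum_{j<k}\E^{\pi_j}g_{k,h}(x_h)\le8\delta K+7H\delta K^2\le15H\delta K^2=\gamma/8 .
\end{equation}

\emph{The stopping test succeeds in some round.}
Suppose it fails in round $k$. Under $\pi_k$ we have $V_h^m(x_h)=m_h(x_h,a_h)$. By (F2) and telescoping,
\[
\varepsilon/2-\eta\le\E V_0^m(x_0)=\sum_{h<H}\E^{\pi_k}e_h(x_h,a_h)\le\sum_{h<H}\E^{\pi_k}g_{k,h}(x_h)+H\zeta .
\]
By \eqref{eq:small}, some step $h$ has $\E^{\pi_k}g_{k,h}(x_h)\ge\gamma$. Assign round $k$ to that step. By \eqref{eq:old} and nonnegativity, the rounds assigned to any one step satisfy \eqref{eq:novel} with $t=\gamma$. Lemma~\ref{lem:novel} allows at most $J(\gamma)$ of them. Hence the test fails in at most $HJ(\gamma)<K$ rounds.

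\emph{The output is exploratory.}
Let $\nu$ be returned by the stopping test, and let $u\in\U$ satisfy $\E^{\nu,h}u\le4\eta$. Define $m'\in\U^H$ as follows. Set $m'_i=0$ for $i>h$ and $m'_h=u$. For $i=h-1,\dots,0$, use \eqref{eq:U} to choose $m'_i$ within $\zeta$ of $P_iV^{m'}_{i+1}$.

Since $|\psi|\le1$, we have $R_h(m')\le4\eta$, and $R_i(m')\le\zeta$ for $i\ne h$. By (F2), $\E V_0^{m'}(x_0)\le\varepsilon/2+2\eta$. For any policy $\pi$ and any $i<h$,
\[
\E^\pi V_i^{m'}(x_i)\ge\E^\pi m'_i(x_i,a_i)\ge\E^\pi V_{i+1}^{m'}(x_{i+1})-\zeta .
\]
Also $V_h^{m'}(x_h)\ge u(x_h,a_h)$. Hence $\E^\pi u(x_h,a_h)\le\varepsilon/2+2\eta+H\zeta\le\varepsilon$.

\emph{Resources.}
A round uses at most $3Hn$ episodes. The policies $\pi_k$ and $\lambda$ are determined by $m$, $\nu$ and $k$. Thus only $\nu,\nu',m,k,h$ are kept between fits.

If $D(\cdot)=D$, then $J(\gamma)$ and $J(\delta)$ are $\widetilde O(D)$. This gives
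\[
K=\widetilde O(HD),\qquad 1/\eta=\widetilde O(AD^2H^4/\varepsilon),\qquad n=\widetilde O(A^2D^5H^8/\varepsilon^2).
\]
Together with $\alpha=\eta^4/(128J(\delta))$, this proves the first case. If $D(t)\le Ct^{-q}$, then $J(\gamma)$, $K$, $1/\delta$, $J(\delta)$, $1/\alpha$, $D(\alpha/4)$ and $n$ are in turn polynomially bounded. This proves the second case.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:control}}

\begin{proof}
Put $\widehat V_H=0$. For $h=H-1,\dots,0$, collect $n$ episodes from the probe of $\nu$ at step $h$. In case (a), let $y=\widehat V_{h+1}(x_{h+1})$. In case (b), add the observed reward to this label. Choose $f_h\in\F$ to minimize, to within $\eta$, the supremum over $f'\in\F$ of the batch average of \eqref{eq:reg}. Put $\widehat Q_h=r_h+f_h$ in case (a), and $\widehat Q_h=f_h$ in case (b). Let $\widehat V_h$ be $\max_a\widehat Q_h$ clipped to $[0,1-h/H]$. Then every label lies in $[0,1]$. Let $\widehat\pi$ be greedy for $\widehat Q$.

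Choose $f^\circ\in\F$ within $\zeta$ of $\E[y\mid x_h,a_h]$. The population criterion at $f^\circ$ is at most $\zeta/2$. By Lemma~\ref{lem:uniform}, at $f_h$ it is at most $\zeta/2+3\eta$. Taking $f'=f^\circ$ and using $\psi(t)t\ge|t|-\eta/4$ gives
\[
\E^{\nu,h}|f_h-f^\circ|/2\le3\eta+\zeta+\eta/4\le4\eta .
\]
Let $e_h=\widehat Q_h-r_h-P_h\widehat V_{h+1}$. Since $\nu$ is exploratory, $\E^\pi|e_h|\le2\varepsilon+\zeta\le3\varepsilon$ for every policy $\pi$.

The value $V^\pi$ of any policy satisfies
\[
\E\widehat V_0(x_0)-V^\pi=\sum_{h<H}\E^\pi\big[\widehat V_h(x_h)-(r_h+P_h\widehat V_{h+1})(x_h,a_h)\big].
\]
The function $r_h+P_h\widehat V_{h+1}$ takes values in $[0,1-h/H]$, so clipping $\widehat Q_h$ to that interval does not increase its error. Each bracket is therefore at least $-|e_h(x_h,a_h)|$ for every action, and at most $|e_h(x_h,a_h)|$ for the greedy action. It follows that $V^\pi-V^{\widehat\pi}\le6H\varepsilon$ for every $\pi$. The last claim follows by taking $\varepsilon=\varepsilon'/(6H)$.
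\end{proof}

\subsection{Proof of Theorem~\ref{thm:distill}}

\begin{proof}
The hypothesis says that $\zeta\le\tau\delta$. As $\tau\le1/32$, it also gives $\zeta\le\delta/32$. We choose $\nu_0,\nu_1,\dots$ in order. Put
\[
\Delta_h=\sup_{|g|\le1}\big|\E^\nu g(x_h)-\E^\lambda g(x_h)\big|,
\]
which is twice the total variation distance. Then $\Delta_0=0$.

Apply Lemma~\ref{lem:match} with $\Delta=\Delta_h$ to the law of $(x_h,z)$ under $\nu$ and the law of $(x_h,a_h)$ under $\lambda$. Let $\nu_h\in\F$ be within $\zeta$ of the resulting $f^\circ$. This replacement costs at most $\delta$ by \eqref{eq:lip}. Passing to the greedy action costs at most $4\delta$ by Lemma~\ref{lem:tie}. Taking $b=P_hg$ for arbitrary $|g|\le1$ gives $\Delta_{h+1}\le\Delta_h+8\delta$. The last network $\nu_{H-1}$ is arbitrary.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:novel}}

\begin{proof}
If $h=0$, all policies give the same law of $x_0$, so \eqref{eq:novel} forces $k\le1$. Assume $h\ge1$ and $k\ge1$.

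Put $\theta_i=\sum_{j>i}\E^{\pi_i}g_j(x_h)$. By \eqref{eq:novel}, $\sum_i\theta_i\le kt/8$. At least half of the indices therefore have $\theta_i\le t/4$. Keep only these and renumber them $1,\dots,\ell$, where $\ell\ge k/2$. Deleting indices can only decrease each $\theta_i$.

With the convention that an empty maximum is $0$, define
\[
w_j=\max_{i\ge j}g_i-\max_{i>j}g_i .
\]
Then $0\le w_j\le g_j$, $\ w_j\ge g_j-\sum_{i>j}g_i$, and $\sum_jw_j\le1$. For $S\subseteq\{1,\dots,\ell\}$, the function $V_S=\sum_{j\in S}w_j$ thus takes values in $[0,1]$. Let $b_S=P_{h-1}V_S\in\B_{h-1}$.

Suppose $S\ne S'$, and let $j$ be the smallest index at which they differ. Then
\begin{align*}
\big|\E^{\pi_j}(b_S-b_{S'})(x_{h-1},a_{h-1})\big|
&=\big|\E^{\pi_j}(V_S-V_{S'})(x_h)\big|\\
&\ge\E^{\pi_j}w_j(x_h)-\sum_{i>j}\E^{\pi_j}w_i(x_h)\ \ge\ t-2\theta_j\ \ge\ t/2 .
\end{align*}

For each $j$, draw $N_0=\lceil64\ell/t^2\rceil$ independent pairs $(x_{h-1},a_{h-1})$ under $\pi_j$. By Hoeffding's inequality, the probability that some $b_S$ has, on one of these samples, an average more than $t/8$ from its mean is at most
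\[
2\ell\,2^\ell e^{-N_0t^2/32}\le4^\ell e^{-2\ell}<1 .
\]
So there is a set of at most $65\ell^2/t^2$ points such that any two of the $2^\ell$ functions $b_S$ differ by at least $t/4$ at one of them.

Their approximations in $\F$ differ there by at least $t/4-2\zeta>t/8$. No element of a $(t/16)$-cover can serve two of them. By \eqref{eq:cover},
\[
\ell\log2\le c_0\,D(t/64)\log^2\!\big(1040\,e\,\ell^2/t^3\big).
\]
Write $D=D(t/64)$. For a universal constant $c$, it follows that $\ell\le cD\log^2(e/t)$ or $\ell\le cD\log^2\ell$. The second inequality implies $\ell=O(D\log^2(eD))$. In both cases $k\le2\ell\le J(t)$ when $c_1$ is large enough.
\end{proof}

\end{document}
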